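# The Cost of Changing the Secondary Objective in Combined Phase I-Phase II Algorithms for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A combined Phase I-Phase II algorithm drives the infeasibility to zero without letting the ratio of the objective gap to the infeasibility grow. We ask how many iterations are needed to reach infeasibility $\epsilon$ when up to $k$ objectives follow one another during the run. The feasible region is assumed to be bounded. For short-step methods with $n$ variables and small $\epsilon$, the worst-case answer is $\Theta(\sqrt{n\min(k,n)}\,\ln(1/\epsilon))$, and we give a Newton algorithm that attains it. For steps that increase no homogeneous coordinate by more than a factor $\Gamma$, the answer is $\min(k,D+1)\log_\Gamma(1/\epsilon)+O(1)$ on every fixed instance whose feasible region has dimension $D$. For such steps, no potential function that ignores the objective can prove a worst-case bound of smaller order than $n\ln(1/\epsilon)$.

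**Key words:** Linear programming, Phase I and Phase II, potential function, lower bounds.

**Abbreviated title:** Changing the secondary objective

## 1. Introduction

An interior-point algorithm that starts from an infeasible point has a primary goal, feasibility, and a secondary goal, optimality. Combined Phase I-Phase II methods pursue both at once without a big $\mathcal M$. Projective methods of this kind are due to de Ghellinck and Vial [5] and Anstreicher [1], and affine ones to Anstreicher [2], Todd [12] and Freund [7]. Their bounds are of order $nL$, where $L$ is the input length. Ye [14] proposed to obtain $O(\sqrt nL)$ by using the primal-dual potential function of Todd and Ye [13] for the Phase I problem. That order was later established by Ye, Todd and Mizuno [15] through a self-dual embedding.

In [2] and [14], progress is measured by a potential function of the Phase I problem alone. The objective enters only through a *balance* condition, which keeps the ratio of objective gap to infeasibility from growing. The iteration count never uses the fact that the objective stays the same. If the bound of [14] were correct, a user could revise the objective at every iteration at no cost.

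This suggests a question that seems not to have been studied: what does it cost to change the secondary objective during the run? Earlier methods point to two bounds for $k$ objectives. One is $O(nL)$, from Anstreicher's argument. The other is $O(k\sqrt nL)$, from starting afresh at each change. Warm-start analyses such as [16] need the changes to be small. A related situation occurs in dynamic network flows, where van den Brand, Liu and Sidford [3] use a Karmarkar-type potential to absorb edge insertions, and ask whether path-following methods can be made dynamic as well.

We settle the question for bounded feasible regions and steps of bounded size, as defined in Section 2.

1. Suppose that a step may increase each homogeneous coordinate by a factor $\Gamma$. On *every* feasible instance, each objective can cost $\log_\Gamma(1/\epsilon)$ steps, until the number of objectives reaches the dimension plus one. Further objectives are free. This is exact up to an additive constant that depends on the instance (Theorem 3.1).
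2. Short-step methods need $\Omega(\sqrt{n\min(k,n)}\,\ln(1/\epsilon))$ steps in the worst case, for $\epsilon\le n^{-4}$, even if all the objectives are known in advance (Theorem 3.4).
3. A Newton algorithm matches this bound from any positive starting point. It needs no big $\mathcal M$, no objective lower bounds and no knowledge of future objectives (Theorem 4.5).

In terms of $L$, the new bound is $O(\sqrt{n\min(k,n)}\,L)$. For $k=\sqrt n$ it is $O(n^{3/4}L)$, where both earlier bounds give $O(nL)$. The first result shows that Anstreicher's type of analysis cannot be improved by choosing a better Phase I potential. We also show directly that the properties claimed in [14] fail, even for a fixed objective.

The algorithm uses a known principle: the length of a central path is at most the geometric mean of the change in the barrier and the logarithmic range of the parameter. This is due to Nesterov and Nemirovski [10], and Dvurechensky and Nesterov [6] give a discrete version. We apply it to a path built from the skew-symmetric system of [15]. Along this path the balance holds and a single Phase I barrier decreases, whatever the objective may be. Counting short steps by a distance, as our lower bounds do, follows Nesterov and Todd [11].

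## 2. The Combined Problem with a Changing Objective

Consider

$$\text{(LP)}\qquad \text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0,$$

where $A\in R^{m\times n}$ has rank $m<n$. Let $P$ be the feasible region and $z^*(c)$ the optimal value. Any positive starting point can be scaled to $e$, the vector of ones. With $a=b-Ae$, the *primary* problem is

$$\text{(LPP)}\qquad \text{minimize } t\quad\text{subject to } Ax+at=b,\ (x,t)\ge 0 .$$

We start from $(x,t)=(e,1)$ and wish to reach $t\le\epsilon$, where $0<\epsilon\le1/2$. We make one assumption.

**(A)** The only solution of $Ax=0$, $x\ge0$ is $x=0$.

This follows from assumption (A1) of [14]. It gives a number $R\ge1$ such that $x\le R(1+t)e$ for all feasible solutions of (LPP). Put

$$\ell=\ln(nR/\epsilon).$$

For integer data and $\epsilon=2^{-O(L)}$ we have $\ell=O(L)$. The algorithm does not need to know $R$.

It is convenient to use the homogeneous coordinates $v=(v_0,v_1,\dots,v_n)=(1,x)/t$. Let

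$$W=\{d\in R^{n+1}:\ A(d_1,\dots,d_n)^T=b\,d_0\}.$$

The interior solutions of (LPP) correspond to the positive points of $e+W$. The start is $v=e$ and the goal is $v_0\ge1/\epsilon$. Until the goal is reached,

$$v\le (2R/\epsilon)\,e. \tag{2.1}$$

Extend each objective by $c_0=0$. The ratio of gap to infeasibility is then linear:

$$\frac{c^Tx-z^*(c)}{t}=c^Tv-z^*(c)\,v_0 .$$

A *schedule* divides the iterations into at most $k$ consecutive *epochs*, each with its own objective. The objective for an iteration is announced before the step is chosen. A sequence is *balanced* if each iterate $v$, produced in an epoch with objective $c$ that began at $\bar v$, satisfies

$$c^Tv-z^*(c)\,v_0\le c^T\bar v-z^*(c)\,\bar v_0. \tag{2.2}$$

In the original variables this reads

$$c^Tx-z^*(c)\le (t/\bar t)\,(c^T\bar x-z^*(c)).$$

Thus the gap of the objective in force shrinks at least in proportion to the infeasibility, and a super-optimal point stays super-optimal. An objective that is withdrawn need not have been optimized. If $P$ is empty, (2.2) imposes nothing.

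A sequence is *stepwise balanced* if (2.2) holds with the preceding iterate in place of $\bar v$. This stronger property is the one sought in [14], written with the exact optimal value. Our lower bounds need only (2.2). Our upper bounds hold for both notions (see Section 5).

Some limit on the steps is necessary, since one could otherwise jump to an optimal solution. We use two.

- A *$\Gamma$-step*, for $\Gamma>1$, satisfies $v^+\le\Gamma v$.
- A *short step* satisfies $\|\ln x^+-\ln x-\sigma e\|\le1$ for some real $\sigma$. Logarithms are taken componentwise and the norm is Euclidean.

The usual affine or projective step in a scaled ball of radius at most $1/2$ is both a short step and a $3$-step.

## 3. Lower Bounds and Phase I Potential Functions

**Theorem 3.1.** Assume (A), let $P$ be nonempty of dimension $D$, and put $q=\min(k,D+1)$. There is a constant $C$, depending only on $A$, $b$ and $\Gamma$, with the following properties.

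(i) For some schedule fixed in advance, every balanced sequence of $\Gamma$-steps needs at least $q\log_\Gamma(1/\epsilon)-C$ steps to reach $t\le\epsilon$.

(ii) For every schedule, a stepwise balanced sequence of $\Gamma$-steps, chosen without knowledge of future objectives, reaches $t\le\epsilon$ in at most $q\log_\Gamma(1/\epsilon)+C$ steps.

*Proof.* (i) Choose faces $P_0\subset P_1\subset\dots\subset P_D=P$ with $\dim P_i=i$. Let $f_i$ be the sum of the coordinates $x_j$ that vanish on $P_i$. Then $f_0\ge f_1\ge\dots\ge f_D\ge0$ on nonnegative vectors, and $f_{i-1}$ has a positive maximum on $P_i$. Let $\mu^->0$ be a lower bound for these maxima, let $\mu^+=\max_Pf_0$, and put

$$B=2+\mu^++2/\mu^-,\qquad \eta=2nB^D\epsilon,\qquad N=\lfloor\log_\Gamma(1/\eta)\rfloor .$$

We may assume $\eta\le1$, since otherwise the claim holds for a large enough $C$. Use epochs $i=0,\dots,q-1$ of $N$ steps each. The objective is $f_0$ in epoch $0$, and $f_i-\eta f_{i-1}$ in epoch $i\ge1$. We claim that throughout epoch $i$,

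$$f_i(v)\le nB^i\quad\text{and}\quad \eta v_0\le nB^i. \tag{3.1}$$

In epoch $0$ the optimal value is $0$, so (2.2) gives $f_0(v)\le f_0(e)\le n$. Also $\eta v_0\le\eta\Gamma^N\le1$.

In epoch $i\ge1$ the optimal value is $-\eta\mu$ for some $\mu\in[\mu^-,\mu^+]$. Put $E=nB^{i-1}$. By induction, $f_i(\bar v)\le f_{i-1}(\bar v)\le E$ and $\eta\bar v_0\le E$. The step limit gives $\eta f_{i-1}(v)\le\eta\Gamma^NE\le E$. Hence (2.2) implies

$$f_i(v)+\eta\mu v_0\le f_i(\bar v)+\eta\mu\bar v_0+\eta f_{i-1}(v)\le(2+\mu)E,$$

which proves (3.1). Therefore $v_0\le nB^D/\eta<1/\epsilon$ during the first $qN$ steps.

(ii) In each epoch fix an optimal solution $x^*$, and let $p=(1,x^*)\in W$. Move to $v^+=v+\alpha p$, with the largest $\alpha$ such that $v^+\le\Gamma v$. This leaves the ratio in (2.2) unchanged and keeps $v\ge e$.

Within an epoch write $v=\bar v+Sp$. The first step gives $S\ge(\Gamma-1)/R$. Each later step multiplies $S$ by at least $\Gamma$, because $Sp\le v$. Since $v_0\ge S$, an epoch has at most $\log_\Gamma(1/\epsilon)+O(1)$ steps. This settles the case $k\le D+1$.

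For larger $k$, let $W'$ be the span of $\{(1,x):x\in P\}$, which has dimension $D+1$. Consider the symmetric convex body

$$K(v)=\{u\in W':\ -v\le u\le v\}.$$

Its longest chord in the direction $p$ passes through the origin and has endpoints $\pm\alpha p/(\Gamma-1)$. Moreover,

$$K(v^+)\supseteq K(v)+[-\alpha p,\alpha p].$$

So each step lengthens every chord in this direction by a factor of at least $\Gamma$, and multiplies the volume by at least $\Gamma$. By (2.1), $K(v)\subseteq(2R/\epsilon)K(e)$ until the goal is reached. Hence there are at most $(D+1)\log_\Gamma(2R/\epsilon)+1$ steps. $\square$

Part (ii) only counts steps, since it uses optimal solutions. An algorithm is given in Section 4.

Now let $\Phi$ be a real function on a set of *states*. A state consists of an interior solution of (LPP) and any other data, such as a dual solution of (LPP). Call $\Phi$ *blind with decrease* $\delta>0$ if, from every state and for every objective, some stepwise balanced $\Gamma$-step leads to a state where $\Phi$ is smaller by at least $\delta$. No convexity or continuity is required.

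**Corollary 3.2.** In the setting of Theorem 3.1, let $\Phi$ be blind with decrease $\delta$, and let $\Phi^0$ be its value at a state with $v=e$. For every $\epsilon$ there is a state with $t>\epsilon$ and

$$\Phi\le\Phi^0-\delta\,\big((D+1)\log_\Gamma(1/\epsilon)-C-1\big).$$

In particular, if $\Phi-\nu\ln t$ is bounded below for some $\nu\ge0$, then $\nu\ge\delta(D+1)/\ln\Gamma$.

*Proof.* Take the steps that $\Phi$ provides against the schedule of Theorem 3.1(i), with $k=D+1$. For the last statement, let $\epsilon\to0$. $\square$

Thus a proof by a blind potential cannot give fewer than about $(D+1)\log_\Gamma(1/\epsilon)$ iterations, even if the objective is in fact never changed.

For the potential used in [14] there is also an obstruction with one fixed objective. Let $s=-A^T\pi>0$ and $s_t=1-a^T\pi>0$ be dual slacks for (LPP), and let $\Delta=x^Ts+ts_t$. The Todd-Ye potential is

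$$\phi=\nu\ln\Delta-\sum_{j=1}^n\ln\frac{x_js_j}{\Delta}-\ln\frac{ts_t}{\Delta},$$

and [14] takes $\nu=\sqrt{n+1}$.

**Proposition 3.3.** Suppose that (LP) has a feasible solution $\hat x>0$, and that $r$ variables vanish on its optimal face. If $0<\nu\le r$, then $\phi$ cannot tend to $-\infty$ along a sequence satisfying $c^Tx-z^*(c)\le\beta t$ for a constant $\beta$.

*Proof.* We have $\Delta=t-b^T\pi=t+s^T\hat x$. So $t\le\Delta$ and $s_j\le\Delta/\hat x_j$. If $\phi\to-\infty$, then $t\to0$, because $\phi\ge\nu\ln\Delta$.

Let $(\pi^*,s^*)$ be a strictly complementary dual optimal solution of (LP). Then

$$x^Ts^*=c^Tx-z^*(c)+t\,a^T\pi^*\le(\beta+a^T\pi^*)\,t.$$

Hence $x_js_j/\Delta=O(t)$ for $r$ indices $j$. The other quotients in $\phi$ are at most $1$. Therefore $\phi\ge(r-\nu)\ln(1/t)-O(1)$, a contradiction. $\square$

For example, minimize $x_2+\dots+x_n$ subject to $e^Tx=1$, $x\ge0$, with $n\ge3$. The start $(e,1)$ is exactly centered for $\pi=-1/n$, and $r=n-1\ge\sqrt{n+1}$. So relations (2.3)-(2.5) of [14] cannot all hold with valid lower bounds. The slip is in the proof of Lemma 3.3 there, where the passage from equation (13) to dual feasibility discards the term $A^Ty^{k+1}$.

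We turn to short steps.

**Theorem 3.4.** Let $n\ge5$, $k\ge1$ and $\epsilon\le n^{-4}$. There are a feasible instance with $n$ variables and $R=2$, and a schedule fixed in advance, for which every balanced sequence of short steps needs

$$\Omega\big(\sqrt{n\min(k,n)}\,\ln(1/\epsilon)\big)$$

steps to reach $t\le\epsilon$. The implied constant is absolute.

*Proof.* Let $q=\min(k,\lfloor n/5\rfloor)$ and $g=\lfloor(n-q)/(2q+2)\rfloor$. Then $g\ge1$ and $g=\Theta(n/q)$. Take the instance whose Phase I constraints are

$$w_{0j}+w'_{0j}=2t,\qquad w_{ij}+w'_{ij}+u_i=1+2t\qquad(1\le i\le q,\ 1\le j\le g).$$

Any remaining variables are fixed at $1$ by equations. The quantity $S_i=(w_{ij}+w'_{ij})/t$ does not depend on $j$. Put

$$\eta=4q\epsilon,\qquad N=\Big\lfloor\sqrt{g/2}\,\ln\frac1{4\eta}\Big\rfloor .$$

Use epochs $i=1,\dots,q$ of $N$ steps each, with objectives

$$\sum_{l>i}(w_{l1}+w'_{l1})+\eta u_i .$$

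Each has optimal value $0$.

We first bound the growth of $S_i$. For $0\le i\le q$ let

$$h_i=\frac1g\sum_{j=1}^g\ln\max(w_{ij},w'_{ij}).$$

For $i\ge1$ we have $S_i/4\le \exp(h_i-h_0)\le S_i$. The difference $h_i-h_0$ is unaffected by scaling $x$. By the Cauchy-Schwarz inequality, a short step changes it by at most $\sqrt{2/g}$. Throughout epoch $i$, therefore,

$$\eta S_i(v)\le4\eta \exp\big(N\sqrt{2/g}\big)\,S_i(\bar v)\le S_i(\bar v). \tag{3.2}$$

Let $E_i=\sum_{l>i}S_l+\eta(v_0+2)$. Since $u_i/t=v_0+2-S_i$, the ratio in (2.2) equals $E_i-\eta S_i$. By (2.2) and (3.2),

$$E_i(v)\le E_i(\bar v)+\eta S_i(v)\le E_i(\bar v)+S_i(\bar v)=E_{i-1}(\bar v).$$

By induction, $E_i(v)\le E_0(e)=2q+3\eta$. Hence $v_0\le2q/\eta+1<1/\epsilon$ during the first $qN$ steps. Finally $4\eta\le\sqrt\epsilon$, so $qN=\Omega(\sqrt{nq}\,\ln(1/\epsilon))$. $\square$

For $\Gamma$-steps, (3.2) holds with $N=\lfloor\log_\Gamma(1/\eta)\rfloor$. This family therefore needs $q\lfloor\log_\Gamma(1/(4q\epsilon))\rfloor$ such steps, with no unspecified additive constant.

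## 4. A Combined Method That Attains the Bound

We measure progress by

$$F(v)=\sum_{j=0}^n\Big(\frac1{v_j}-\ln v_j\Big).$$

The logarithmic part equals $(n+1)\ln t-\sum_j\ln x_j$, which is a Karmarkar potential [8] for Phase I. The reciprocal terms prevent a coordinate from sinking a little further with each new objective. Power barriers serve a similar purpose in [4].

Write $H=\nabla^2F(v)$ and $\|d\|_v=(d^THd)^{1/2}$. For a subspace $U$ define

$$|y|_{v,U}=\max\{y^Td:\ d\in U,\ \|d\|_v\le1\},\qquad \lambda_U=|\nabla F(v)|_{v,U}.$$

The first three derivatives of $1/\xi-\ln\xi$ are $-(\xi+1)/\xi^2$, $(\xi+2)/\xi^3$ and $-2(\xi+3)/\xi^4$. Since $\xi(\xi+3)^2\le(\xi+2)^3$, the function $F$ is standard self-concordant. Also $v_j^{-2}\le H_{jj}\le(\nabla F(v))_j^2$, so

$$v+d>0\quad\text{and}\quad-\nabla F(v)-Hd>0\qquad\text{whenever }\|d\|_v<1. \tag{4.1}$$

For $r=\|d\|_v\le1/4$, the standard estimates [9, Section 4.1] give

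$$F(v+d)\le F(v)+\nabla F(v)^Td+\tfrac23r^2, \tag{4.2}$$

$$|\nabla F(v+d)-\nabla F(v)-Hd|_{v+d,U}\le\Big(\frac r{1-r}\Big)^2\le\frac19. \tag{4.3}$$

Consider an epoch with objective $c$ that begins at $\bar v$. If $c^Tx$ is constant on $\{Ax=b\}$, every sequence is balanced, and we replace $c$ by any nonconstant objective. Then

$$V=\{d\in W:\ d_0=0,\ c^Td=0\}$$

has codimension two in $W$. Define the skew-symmetric map

$$Jd=d_0\,c-(c^Td)\,e_0,$$

where $e_0$ is the unit vector of coordinate $0$. It vanishes on $V$.

We follow two paths of the form

$$\nabla F(v)+\kappa\,T(v)\perp U,\qquad v\in\bar v+U,$$

with $\kappa>0$ decreasing. The *first path* has $U=V$ and $T(v)=-\nabla F(\bar v)$. The *second path* has $U=W$ and $T(v)=J(v-\bar v)$. The Newton step $d(\kappa)$ is the vector $d\in U$ with

$$\nabla F(v)+Hd+\kappa\,T(v+d)\perp U. \tag{4.4}$$

It is unique and continuous in $\kappa\ge0$, because $H$ is positive definite and the linear part of $T$ is skew-symmetric.

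A *path step* replaces $\kappa$ by $\kappa^+=(1-\theta)\kappa$ and $v$ by $v+d(\kappa^+)$. If $\|d(\kappa/2)\|_v\le1/4$, we take $\theta=1/2$ and call it a *halving step*. Otherwise we choose $\theta\in(0,1/2)$ with $1/5\le\|d(\kappa^+)\|_v\le1/4$ and call it a *full step*.

Before every iteration we stop if $v_0\ge1/\epsilon$, and we report infeasibility if $\lambda_W<1/2$. Each epoch runs the following procedures in order until the objective changes.

**Procedure 1: Recentering.** Set $\kappa=1$. While $\lambda_V>1/6$, take path steps on the first path.

**Procedure 2: Changing Paths.** Choose $\kappa>0$ so that the Newton step for the second path satisfies $1/5\le\|d(\kappa)\|_v\le1/4$. Take that step.

**Procedure 3: Combined Steps.** Take path steps on the second path.

From the $(n+1)$st objective on, we treat every iteration as the start of a new epoch.

An iteration needs one factorization of $(-b,A)H^{-1}(-b,A)^T$ and a bounded number of solves with it. Since $J$ has rank two, $\|d(\kappa)\|_v^2$ is then an explicit rational function of bounded degree, and the choice of $\kappa$ is a scalar search. We assume exact arithmetic.

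Let $\delta=0$ at the start of an epoch, and let $\delta=(r/(1-r))^2$ after a step of length $r=\|d\|_v$. By (4.3) and (4.4), each path step starts from a point with

$$|\nabla F(v)+\kappa T(v)|_{v,U}\le\delta\le1/9. \tag{4.5}$$

This implies $\|d(\kappa)\|_v\le1/9$, so the $\theta$ required for a full step exists. Lemma 4.2 shows that Procedure 2 is also well defined.

**Lemma 4.1.** No step increases $F+\delta^2$. A full step lowers it by at least $2/(225\,\theta)$. The first step of an epoch lowers $F$ by at least $1/144$.

*Proof.* For a path step, put $\tau=d^TT(v)=d^TT(v+d)$. Relations (4.4) and (4.5) give

$$\nabla F(v)^Td+r^2+\kappa^+\tau=0,\qquad\nabla F(v)^Td+\kappa\tau\ge-\delta r.$$

Hence $\theta\kappa\tau\ge r^2-\delta r$, and (4.2) yields

$$F(v)-F(v^+)\ge\frac{1-\theta}{\theta}\,(r^2-\delta r)+\frac{r^2}3. \tag{4.6}$$

The new value of $\delta$ is at most $4r/9$, so its square is at most $r^2/3$. Thus $F+\delta^2$ falls by at least

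$$\delta^2+\frac{1-\theta}\theta(r^2-\delta r).$$

For $\theta=1/2$ this is nonnegative. For a full step, $r^2-\delta r\ge4/225$ and $1-\theta\ge1/2$, which gives the second claim.

In Procedure 2 we have $v-\bar v\in V$, so $T(v+d)=Jd$ and $\nabla F(v)^Td=-r^2$. By (4.2), $F$ falls by at least $r^2/3\ge1/75$. This covers the new $\delta^2$.

If an epoch begins with a path step, then $\delta=0$ and $r=\theta\lambda_V$. So $r\ge1/12$ for either kind of step, and (4.6) gives a decrease of at least $r^2\ge1/144$. $\square$

**Lemma 4.2.** Procedure 2 is well defined, and the values $\theta$ of the path steps in one epoch sum to $O(\ell)$.

*Proof.* By Lemma 4.1, $F\le F(e)=n+1$ throughout. With (2.1), this gives

$$1/v_j\le(n+1)\big(1+\ln(2R/\epsilon)\big)$$

at every point from which a step is taken. At these points, the numbers $v_j$, $|(\nabla F(v))_j|$, $H_{jj}$ and their reciprocals are all at most $\exp(O(\ell))$.

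Write $d\in W$ as $d'+d''$, with $d'\in V$ and $d''$ orthogonal to $V$ in the Euclidean sense. On $W$, the map $J$ defines a nonzero alternating form whose kernel $V$ has codimension two. So the orthogonal projection of $Jd$ onto $W$ has norm equal to a positive constant times $\|d''\|$. Scaling $c$ only rescales $\kappa$ on the second path, so we may take this constant to be $1$.

Consider Procedure 2, and any $\kappa$ for which $d=d(\kappa)$ has $\|d\|_v\ge1/5$. Multiplying (4.4) by $d'$ gives

$$\|d'\|_v^2=-\nabla F(v)^Td'-d'^THd''\le(\lambda_V+\|d''\|_v)\,\|d'\|_v .$$

Hence $1/5\le\|d\|_v\le1/6+2\|d''\|_v$, so $\|d''\|_v\ge1/60$. Multiplying (4.4) by $d$ gives $\|d\|_v\le\lambda_W$. Projecting (4.4) onto $W$ now gives

$$\kappa\|d''\|\le\|\nabla F(v)+Hd\|\le\exp(O(\ell)),$$

and therefore $\kappa\le\exp(O(\ell))$. For all larger $\kappa$ the step is shorter than $1/5$, while $\|d(0)\|_v=\lambda_W\ge1/2$. By continuity the required $\kappa$ exists.

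Both paths are thus entered with $\kappa\le\exp(O(\ell))$. A path step is taken only when $\lambda_U>1/6$. Then (4.5) gives $\kappa\,|T(v)|_{v,U}\ge1/18$. On both paths $|T(v)|_{v,U}\le\exp(O(\ell))$, so $\kappa\ge\exp(-O(\ell))$. Each path step lowers $\ln\kappa$ by at least $\theta$ and at most $\ln 2$, and the claim follows. $\square$

**Lemma 4.3.** Every iterate satisfies (2.2). If $\lambda_W<1/2$, then (LP) is infeasible.

*Proof.* Procedure 1 changes neither $v_0$ nor $c^Tv$. For a step $d$ of Procedure 2 or 3, put $s=-\nabla F(v)-Hd$, which is positive by (4.1). Every $x\in P$ gives a vector $(1,x)\in W$. By (4.4),

$$0<s^T(1,x)=\kappa\,\big[(v_0^+-\bar v_0)\,c^Tx-c^T(v^+-\bar v)\big],$$

where $\kappa$ is the value used in the step. Taking $x$ optimal gives (2.2).

If $\lambda_W<1/2$, use (4.4) with $U=W$ and $\kappa=0$. The resulting $s$ is positive and orthogonal to $W$. So $W$ contains no vector $(1,x)$ with $x\ge0$, and $s$ is a Farkas certificate. $\square$

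**Lemma 4.4.** If the first $N$ iterations of an epoch lower $F$ by $\gamma$, then $\gamma\ge0$ and $N=O(\ell+\sqrt{\ell\gamma})$.

*Proof.* The epoch starts with $\delta=0$, so by Lemma 4.1 the total decrease of $F+\delta^2$ lies between $0$ and $\gamma$. By Lemma 4.2 there are $O(\ell)$ halving steps. The full steps satisfy $\sum\theta=O(\ell)$ and $\sum1/\theta\le225\gamma/2$. Their number is at most

$$\Big(\sum\theta\Big)^{1/2}\Big(\sum1/\theta\Big)^{1/2}=O(\sqrt{\ell\gamma}).$$

Procedure 2 adds one step. $\square$

**Theorem 4.5.** Assume (A). For any schedule of at most $k$ real objectives, even one chosen in response to the iterates, the algorithm generates a balanced sequence of short steps. It stops after

$$O\big(\sqrt{n\min(k,n)}\,\ln(nR/\epsilon)\big)$$

iterations, either with $t\le\epsilon$ or with a certificate that (LP) is infeasible.

*Proof.* Balance and the certificate follow from Lemma 4.3. Each step has $\sum_j(d_j/v_j)^2\le1/16$. Hence $\|\ln v^+-\ln v\|\le1/3$, and the step is short.

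By (2.1) and $v^+\le\frac54v$, all iterates satisfy $F\ge-O(n\ell)$. The decreases $\gamma_i$ of $F$ in the epochs therefore sum to $O(n\ell)$. By Lemma 4.4, the first $q=\min(k,n)$ objectives use

$$\sum_{i=1}^qO\big(\ell+\sqrt{\ell\gamma_i}\big)=O\big(q\ell+\sqrt{q\ell\cdot n\ell}\big)=O(\sqrt{nq}\,\ell)$$

iterations. If $k>n$, each later iteration starts an epoch and lowers $F$ by at least $1/144$. There are $O(n\ell)$ such iterations. $\square$

On the instances of Theorem 3.4 we have $\ell=\Theta(\ln(1/\epsilon))$. The bound is therefore optimal among balanced short-step methods, up to an absolute constant, for every $k$.

## 5. Further Remarks

The stepwise condition can be met at the same cost, by running the algorithm on a copy of the iterate and following it along straight lines.

**Proposition 5.1.** Theorem 4.5 holds with a stepwise balanced sequence, if iterations that leave the reported point unchanged are allowed and counted.

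*Proof.* After the $n$th objective the algorithm is already stepwise balanced. Divide each earlier epoch into rounds. In a round, hold the reported point $u$ fixed and run Procedures 1-3 on a copy, starting from $u$ with tolerance $\epsilon/3$. Run them for as many iterations as the epoch has used so far, and at least one. If the copy detects infeasibility, stop. Otherwise let $v$ be the result and $d=v-u$. If $d=0$, the round ends. By Lemma 4.3, every move in the direction $d$ is balanced.

Put $\psi(\alpha)=F(u+\alpha d)$ and $\lambda=-\psi'/\sqrt{\psi''}$. Walk along this ray in steps of local length $1/4$, as long as $\lambda\ge1/2$ and $t>\epsilon$. We use three standard facts about self-concordant functions [9, Section 4.1].

- A step of local length $1/4$ raises $\psi'$ by between $\sqrt{\psi''}/5$ and $\sqrt{\psi''}/3$.
- If $|\lambda|\le1/2$, then $\psi$ is within $1/5$ of its minimum.
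- For any two points, $(\nabla F(v)-\nabla F(v'))^T(v-v')\ge\rho^2/(1+\rho)$, where $\rho$ is the larger of $\|v-v'\|_v$ and $\|v-v'\|_{v'}$.

By (4.2), a step of the walk lowers $\psi$ by at least $\lambda/4-1/24\ge\lambda/6$. It keeps $\psi'$ negative and multiplies $|\psi'|$ by at most $1-1/(5\lambda)$. Before each step, $|\psi'|/\|d\|$ lies between $\exp(-O(\ell))$ and $\exp(O(\ell))$, so $\sum1/\lambda=O(\ell)$. As in Lemma 4.4, a walk that has lowered $F$ by $\gamma$ so far has taken $O(\sqrt{\ell\gamma})$ steps.

Suppose that the copy stopped early with $v_0\ge3/\epsilon$. Then $v$ was produced on the second path, and (4.3), (4.4) and $d^TJd=0$ give $|\nabla F(v)^Td|\le\|d\|_v/9$. At any point $v'$ between $u$ and $v$ with $\lambda<1/2$, the third fact gives $\rho^2/(1+\rho)\le11\rho/18$. Thus $\rho<2$ and $v'_0>v_0/3\ge1/\epsilon$. So this walk reaches the goal unless the objective changes first.

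In any other completed round that does not reach the goal, the walk ends with $F\le F(v)+1/5$. This follows from the second fact, or from convexity if $\psi'(0)>0$. By Lemma 4.4, such a round has $O(\ell+\sqrt{\ell\gamma})$ iterations, where $\gamma$ is its decrease of $F$.

The last round of this kind takes at least half of the epoch's iterations up to its end. It is followed by at most one further run of the copy, no longer than the epoch so far, and one walk. Hence an epoch that lowers $F$ by $\gamma$ has $O(\ell+\sqrt{\ell\gamma})$ iterations, and the proof of Theorem 4.5 applies. $\square$

For $k=1$, Theorem 4.5 ends with an infeasibility certificate or with $x>0$ and $t\le\epsilon$ such that

$$b-Ax=ta\qquad\text{and}\qquad c^Tx-z^*(c)\le t\,(c^Te-z^*(c)),$$

the inequality holding whenever (LP) is feasible. This takes $O(\sqrt n\,\ell)$ iterations, a bound that does not depend on $c$. It is the kind of guarantee sought in [14], without the centering and lower-bound assumptions made there. The order $\sqrt nL$ for one objective is already known from [15]. What is new is the dependence on $k$, together with the matching lower bounds.

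The lower bounds concern steps of bounded size. They say nothing about methods that may jump arbitrarily far in one iteration. The instances of Theorem 3.4 are also highly degenerate, and we do not know whether its bound holds for all $k$ on simple polytopes.
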